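# Normal-Theory Screening and Regression Under Misspecification, With Any Number of Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

Marginal screening, least squares, and the lasso use the data only through sample means and covariances. We compare the law of these statistics with their law under the normal linear model when the outcome depends on Gaussian predictors in a nonlinear or heteroscedastic way. We assume that the standardized residual from the best linear predictor has a bounded moment of order greater than four, and that its conditional density is bounded below in probability. The number of predictors and their covariance matrix are unrestricted. Under these conditions, the true law of the sample means and covariances is contiguous to the normal-theory law. Every conclusion about these statistics that holds with probability tending to one in the normal model therefore remains valid. We also prove a central limit theorem in total variation for the whole vector of self-normalized covariances between the predictors and the residual, and a four-moment theorem in total variation. As an application, we study the maximal correlation test calibrated by simulating independent normal outcomes. When the outcome is merely uncorrelated with the predictors, the test has asymptotically exact size in any dimension if the predictors form many small independent groups. For general correlation matrices we find its asymptotic size when $\log^3p=o(n)$.

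KEY WORDS: Contiguity; Marginal regression; Model misspecification; Noise sensitivity; Total variation; Wishart distribution

## 1. INTRODUCTION

Much of the sharpest theory for high-dimensional regression assumes a linear model with independent normal errors. In practice the linear model is an approximation. Its residual is uncorrelated with the predictors but need not be independent of them (White 1980; Buja et al. 2019). In fixed dimension the consequences are well understood: rates of convergence are unchanged, and covariance matrices take a sandwich form. It is much less clear what remains of normal theory when the number of predictors $p$ far exceeds the sample size $n$.

This question divided the participants in the discussion of McKeague and Qian (2015a), who proposed an adaptive resampling test (ART) based on the maximal marginal correlation and justified it for fixed $p$. Shah and Samworth (2015) and Zhang and Laber (2015) suggested replacing the bootstrap by simulation under independence. In their rejoinder, McKeague and Qian (2015b) objected that independence is much stronger than the null hypothesis of zero correlation, and they exhibited inflated Type I errors. Brown and McCarthy (2015) asked whether any theory supports the normal approximation behind ART for large $p$, and whether its good performance was due to the normality used in the simulations.

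We show that normality of the predictors, together with a moment condition and a nondegeneracy condition on the residual, is enough to remove every restriction on $p$. Our main result is that the joint law of all sample means and covariances is then contiguous to its law under the normal linear model. This is a statement about the statistics, so it applies at once to every procedure computed from them. We go on to identify the limit law of the marginal statistics in total variation, and to give conditions under which normal-theory calibration is asymptotically exact.

Earlier comparisons with the normal model treat one procedure at a time. Brillinger (1982) observed that least squares with Gaussian predictors treats the nonlinear part of a single-index model as noise. Plan and Vershynin (2016) extended this to error bounds for the lasso, and Thrampoulidis, Abbasi, and Hassibi (2015) to its exact asymptotic risk, again for single-index models. Ghorbani et al. (2021) found a similar effect in kernel regression. Leeb and Steinberger (2023) justified the $F$-test for most small submodels of a large model.

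For maximal statistics, the approximations of Chernozhukov, Chetverikov, and Kato (2017) allow nonnormal predictors, but they concern special classes of sets and require $\log p$ to be at most a small power of $n$. See also Fan, Shao, and Zhou (2018) on spurious correlations, and Hill (2026) for a high-dimensional bootstrap alternative to ART. Normal approximation of a sample covariance matrix in total variation requires $p^3$ to be small relative to $n$ (Bubeck and Ganguly 2018). We avoid that barrier by comparing with the Wishart law itself. We know of no earlier comparison that covers all functions of the sample covariance matrix in arbitrary dimension.

The key step is a bound on the likelihood ratio after averaging over rotations of the sample (Lemma A.1). Han and Niles-Weed (2024) obtained dimension-free bounds of a related kind for averages over permutations. We combine this step with two classical devices: Lindeberg replacement, which also underlies the four-moment theorem of Tao and Vu (2011), and splitting a smooth component off a distribution, as in Bally and Caramellino (2016).

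Section 2 introduces the model, and Section 3 states the general results. Section 4 applies them to the maximal correlation test. Section 5 discusses their limitations, and the Appendix contains the proofs.

## 2. LINEAR PROJECTION AND THE NORMAL MODEL

We observe $n$ iid copies of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$, with law $P$. Projecting $Y$ on the predictors gives

$$Y=\alpha_0+\mathbf X^T\boldsymbol\beta_0+\sigma\epsilon,\qquad E\epsilon=0,\quad \operatorname{cov}(\mathbf X,\epsilon)=0,\quad E\epsilon^2=1, \tag{1}$$

where we suppose that $\sigma>0$. The residual includes all nonlinear and heteroscedastic effects. Fix $\delta\in(0,1)$, $K<\infty$, and a positive function $c(\cdot)$. Let $\mathcal P$ be the class of laws, in all dimensions $p$, that satisfy the following conditions.

(C1) $\mathbf X$ is normal, with any mean $\boldsymbol\mu$ and any covariance matrix $\Sigma$, possibly singular.

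(C2) $E|\epsilon|^{4+\delta}\le K$.

(C3) Let $q(\cdot\mid\mathbf X)$ be the density of the absolutely continuous part of the conditional law of $\epsilon$. If $\zeta\sim N(0,1)$ is independent of $\mathbf X$, then $\Pr\{q(\zeta\mid\mathbf X)<c(\eta)\}\le\eta$ for every $\eta>0$.

Condition (C3) asks that the outcome be noisy. For example, let $Y=f(\mathbf X)+s(\mathbf X)\xi$, where $\xi$ is independent of $\mathbf X$ and has a fixed, continuous, positive density with mean zero and variance one. Then (C3) holds uniformly over any family in which $\sigma/|s(\mathbf X)|$ is bounded in probability. The functions $f$ and $s$ may depend on all $p$ predictors and need not be smooth.

Let $Q$ be the normal law with the same mean and covariance matrix as $P$. Thus $Q$ is model (1) with the same $\alpha_0$, $\boldsymbol\beta_0$, and $\sigma$, but with $\epsilon\sim N(0,1)$ independent of $\mathbf X$. Let $T_n$ consist of the sample mean and sample covariance matrix of $(\mathbf X,Y)$. We also write $\mathbf X=\boldsymbol\mu+A\mathbf X^\circ$, where $\mathbf X^\circ\sim N(0,I_d)$ and $d$ is the rank of $\Sigma$, and put $V=(\mathbf X^\circ,\epsilon)$.

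The laws of $T_n$ under $P$ and $Q$ need not merge, because sandwich covariances differ from normal-theory ones. The natural aim is therefore contiguity, and none of the three conditions can simply be dropped.- If the predictors are iid and bounded with kurtosis different from 3, the spread of their sample variances separates $P$ from $Q$ as $p\to\infty$.
- If $E\epsilon^4=\infty$, the sample variance of $\epsilon$ is not $\sqrt n$-consistent.
- If $Y$ is binary, its sample mean lies on a lattice.

## 3. COMPARISON WITH THE NORMAL MODEL

Our main result states that events that are rare under the normal model are rare under the true law, uniformly in the dimension.

**Theorem 1.** For every $\kappa>0$ there are $a>0$ and $n_0$, depending only on $\kappa$, $\delta$, $K$, and $c(\cdot)$, such that

$$Q(T_n\in\mathcal A)\le a\quad\Longrightarrow\quad P(T_n\in\mathcal A)\le\kappa$$

for all $n\ge n_0$, all $P\in\mathcal P$, and all Borel sets $\mathcal A$.

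The following consequence is immediate.

**Corollary 1.** Let $P_n\in\mathcal P$ have arbitrary dimensions $p_n$, and let $Q_n$ be the corresponding normal laws. Let $W_n$ be a function of $T_n$, which may also depend on the parameters. If $W_n$ tends to zero in probability under $Q_n$, then it does so under $P_n$. The same holds for boundedness in probability.

*Transfer of normal theory.* Marginal screening, least squares, ridge regression, the lasso, forward stepwise regression, and best subset selection are all functions of $T_n$. For instance, Corollary 1 extends the support recovery threshold of Wainwright (2009) to outcomes satisfying (C2) and (C3). It does the same for the in-probability limits of the lasso loss in Bayati and Montanari (2012) and Celentano, Montanari, and Wei (2023). The conditions of those results on $(\Sigma,\boldsymbol\beta_0,\sigma)$ are retained, and now refer to the projection (1). Cross-validation with a fixed number of equal folds is also covered, because contiguity is preserved under finite products.

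*The marginal statistics.* Define

$$\mathbf S_n=\frac{\sum_i(\epsilon_i-\bar\epsilon)\mathbf X_i}{\{\sum_i(\epsilon_i-\bar\epsilon)^2\}^{1/2}},\qquad \Gamma=E\{\epsilon^2(\mathbf X-\boldsymbol\mu)(\mathbf X-\boldsymbol\mu)^T\}.$$

If $Y$ is uncorrelated with $\mathbf X$, the $j$th component of $\mathbf S_n$ is $\sqrt n\,\widehat{\operatorname{cov}}(X_j,Y)/\widehat{\operatorname{sd}}(Y)$. Up to scale, $N(0,\Gamma)$ is then the law of the normal vector in the fixed-$p$ null limit of McKeague and Qian (2015a, Theorem 1).

**Theorem 2.** As $n\to\infty$, the total variation distance between the law of $\mathbf S_n$ and $N(0,\Gamma)$ tends to zero uniformly over $P\in\mathcal P$.

Thus the fixed-dimensional approximation holds for all Borel sets and all $p$.

*Dependence on four moments.* The next result identifies the features of the outcome that can affect the law of $T_n$.

**Theorem 3.** Let $P_n,P_n'\in\mathcal P$ have the same mean and covariance matrix. Suppose that the third and fourth moment tensors of $V$ under these two laws differ by $o(1)$ in Frobenius norm. Then the total variation distance between the two laws of $T_n$ tends to zero.

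*Exact calibration.* Even when the moments differ from those of $Q$, many tests are unaffected. For $0<r<1$, let $T_n^{(r)}$ be computed after replacing each $V_i$ by $rV_i+(1-r^2)^{1/2}Z_i$, where the $Z_i$ are new independent standard normal vectors. Following Benjamini, Kalai, and Schramm (1999), call a sequence of tests $\phi_n$, with values in $[0,1]$, *noise sensitive* if

$$\operatorname{cov}_{Q_n}\{\phi_n(T_n),\phi_n(T_n^{(r)})\}\to0\qquad\text{for every } r\in(0,1).$$

This condition involves only the normal model.

**Theorem 4.** If $P_n\in\mathcal P$ and $\phi_n$ is noise sensitive, then $E_{P_n}\phi_n(T_n)-E_{Q_n}\phi_n(T_n)\to0$.

## 4. THE MAXIMAL CORRELATION TEST

Let $M_n=\max_j|\widehat{\operatorname{Corr}}(X_j,Y)|$. The *simulation test* of Shah and Samworth (2015) holds the predictors fixed, replaces the outcomes by iid $N(0,1)$ variables, and takes the resulting $1-\alpha$ quantile of $M_n$ as its critical value. We ignore Monte Carlo error. The test is a function of $T_n$, and its size is exactly $\alpha$ when $Y$ is normal and independent of $\mathbf X$.

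Throughout this section, $\alpha\in(0,1)$ is fixed, $P_n\in\mathcal P$ satisfies only $\operatorname{cov}(\mathbf X,Y)=0$, and the predictors are scaled to have unit variance. Calibration under independence can fail even when $p=1$ (DiCiccio and Romano 2017). Theorem 1 shows that the failure cannot grow without limit as predictors are added: a sufficiently small nominal level, chosen independently of $p$ and $\Sigma$, guarantees any prescribed asymptotic level. We now determine the size more precisely.

### 4.1 General Correlation

**Corollary 2.** Suppose that $\log^3(2p)=o(n)$. Let $c_n$ be the $1-\alpha$ quantile of $\|N(0,\Sigma)\|_\infty$. Then the rejection probability of the simulation test is

$$\Pr\{\|N(0,\Gamma)\|_\infty>c_n\}+o(1).$$

The growth condition is used only to replace the sample variances of the predictors by their population values.

### 4.2 Independent Groups of Predictors

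**Corollary 3.** Suppose that the predictors form $G_n$ mutually independent groups, and that the largest group has size $o(G_n)$. The correlations within groups are arbitrary. Then the rejection probability of the simulation test tends to $\alpha$, however fast $p$ grows with $n$.

For these designs, high dimension restores the validity that is lost when $p$ is fixed.

### 4.3 The Example in the Rejoinder

McKeague and Qian (2015b) considered

$$X_j=\sqrt\rho\,F+\sqrt{1-\rho}\,\xi_j,\qquad Y=X_1X_2+\xi_0,$$

where $F,\xi_0,\xi_1,\ldots$ are iid $N(0,1)$ and $\rho=0.2$. Conditions (C1)–(C3) hold uniformly in $p$. Let $p\to\infty$. If $\rho=0$, Corollary 3 shows that the size tends to $\alpha$.

Now fix $\rho\in(0,1)$ and suppose that $\log^3p=o(n)$. Append $F$ to the predictors for the purpose of analysis, and call its marginal statistic $S_F$. Under $Q$, the statistics $S_{n,j}$ have the same joint law as the $X_j$. Hence

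$$\max_{j\le p}|S_{n,j}|=\sqrt\rho\,|S_F|+b_p+o_Q(1)$$

for constants $b_p$. By the proof of Corollary 2, the test agrees with the rule $|S_F|>z_{\alpha/2}$ with $Q$-probability tending to one. By Theorem 1, this is also true under $P$.

Under $P$, $S_F$ is asymptotically $N(0,v)$ with $v=E\epsilon^2F^2$. Gaussian integration by parts gives $E\{(X_1X_2-\rho)^2(F^2-1)\}=4\rho(1+\rho)$, and $\sigma^2=2+\rho^2$. The limiting size is therefore

$$2\{1-\Phi(z_{\alpha/2}/\sqrt v)\},\qquad v=1+\frac{4\rho(1+\rho)}{2+\rho^2}.$$

For $\rho=0.2$ and $\alpha=0.05$, this is about $0.106$. In this example, the inflation that persists for large $p$ is due entirely to the common factor.

## 5. DISCUSSION

For Gaussian predictors and outcomes satisfying (C2) and (C3), misspecification has the same qualitative effect on sample means and covariances in every dimension. It can change limiting distributions, but it preserves normal-theory limits in probability, rates, and thresholds. For the maximal correlation test, simulation under independence is asymptotically exact with many small independent groups of predictors, and can be anticonservative with a common factor.

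The results do not cover nonnormal predictors or discrete outcomes. Nor do they cover procedures that use individual observations, such as the bootstrap in ART, permutation tests, and sandwich estimators. In particular, Theorem 2 identifies the correct null law but does not show how to estimate it for unrestricted $p$. We have not obtained rates of convergence, and we have shown only that noise sensitivity is sufficient for exact calibration.

## APPENDIX: PROOFS

Because $(\mathbf X,Y)$ is an affine image of $V$, it suffices to prove Theorems 1–4 for $V=(x,e)\in\mathbb R^{d+1}$. Then $Q$ is standard normal, and $P$ has mean zero and identity covariance. We call any law with these two moments *standardized*. We arrange the observations as rows of a matrix and take

$$T_n=\Big(\sum_iV_i,\ \sum_iV_iV_i^T\Big).$$

Let $d_n(P,P')$ be the total variation distance between the laws of $T_n$ for iid samples from $P$ and $P'$. Since $T_n$ is additive, appending the same independent rows to two samples cannot increase the total variation or $\chi^2$ divergence between the laws of the statistic. No constant below depends on $d$. Norms of functions are in $L^2(Q)$ unless indicated otherwise, and $\gamma$ is the standard normal law of $x$.

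We use the following standard facts (Janson 1997, chaps. 3–5).

1. For a signed measure $\nu$, let $\nu^{(k)}$ be the element of the $k$th Hermite space that represents $f\mapsto\int f\,d\nu$ on that space. Let $U_r$ be the Ornstein–Uhlenbeck operator, corresponding to $V\mapsto rV+(1-r^2)^{1/2}Z$. Then $(U_r\nu)^{(k)}=r^k\nu^{(k)}$. The kernel of $U_r$ relative to $Q$ is the product over coordinates of
$$k_r(e,e')=(1-r^2)^{-1/2}\exp\Big\{\frac{2ree'-r^2(e^2+e'^2)}{2(1-r^2)}\Big\}.$$

2. Hypercontractivity gives $\|U_rf\|_2\le\|f\|_{1+r^2}$. It also gives $\|f\|_4\le3\|f\|_2$ for $f$ in the space $\mathcal U$ of polynomials of degree at most two.

3. A complex $j\times j$ matrix $B$ of operator norm at most one defines a contraction $\Lambda(B)$ on $L^2(Q^j)$, acting on the $k$th Hermite space as $(B\otimes I)^{\otimes k}$. Suppose that $f$ and $f'$ are products over rows of Hermite components, and that $f$ has degree $k_i$ in row $i$. Then $\langle f,\Lambda(B)f'\rangle$ is a polynomial in $B$, homogeneous of degree $k_i$ in the $i$th row of $B$.

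Let $O$ be Haar distributed on the group of $n\times n$ orthogonal matrices that fix the vector of ones. The statistic $T_n$ is a maximal invariant for the action of this group on the rows, and averaging over the group is an orthogonal projection. So if $f$ depends on the first $j$ rows, and $B$ is the upper left $j\times j$ corner of $O$, then

$$\|E_Q(f\mid T_n)\|^2=E\langle f,\Lambda(B)f\rangle. \tag{A.1}$$

*Proof of Theorem 1.* We use five lemmas. The first handles square integrable perturbations of $Q$, and the others reduce the problem to that case.

**Lemma A.1.** Let $h\in L^2(Q)$ be orthogonal to $\mathcal U$, with $h\ge-1$. Suppose that $m$ of $n$ independent rows have law $(1+h)Q$ and the others have law $Q$. Let $L$ be the density of the law of $T_n$ relative to its law under $Q^n$. There is an absolute constant $C_1$ such that

$$\|L-1\|\le 2C_1m\|h\|/n$$

whenever the right side is at most one.

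*Proof.* Put $f_j=\prod_{i\le j}h(V_i)$. By symmetry,

$$L=1+\sum_{j=1}^m\binom mjE_Q(f_j\mid T_n).$$

Since $\binom mj\le(3m/j)^j$, the lemma follows by summing a geometric series once we show that

$$\|E_Q(f_j\mid T_n)\|\le(Cj\|h\|/n)^j. \tag{A.2}$$

For $j>n/4$ this follows from $\|f_j\|=\|h\|^j$. So assume that $j\le n/4$.

Write $O=\mathbf 1\mathbf 1^T/n+WO'W^T$, where the columns of $W$ are an orthonormal basis of $\mathbf 1^\perp$ and $O'$ is Haar distributed on $O(n-1)$. Let $\Pi$ be the $j\times j$ projection with all entries $1/j$. The first $j$ rows of $W$ have Gram matrix

$$I-(j/n)\Pi=(I-a\Pi)^2,\qquad a=1-(1-j/n)^{1/2}\le j/n.$$

It follows that

$$B=(j/n)\Pi+(I-a\Pi)\,\Omega\,(I-a\Pi), \tag{A.3}$$

where $\Omega$ is distributed as a $j\times j$ corner of $O'$. We may replace $\Omega$ by $D\Omega$, where $D$ is diagonal with independent uniform signs $D_i$.

Fix $\Omega$ and let $\lambda=\max\{\|\Omega\|_{\rm op},(j/n)^{1/2}\}$. For complex $z$, define

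$$B(z)=\frac{z^2j}{\lambda^2n}\Pi+\Big(I-\frac{z^2a}{\lambda^2}\Pi\Big)\frac{zD\Omega}{\lambda}(I-a\Pi),\qquad F(z)=E_D\langle f_j,\Lambda(B(z))f_j\rangle.$$

Then $B(\lambda)=B$. For $|z|\le1/2$ we have $\|B(z)\|_{\rm op}\le\frac14+\frac54\cdot\frac12<1$. So $F$ is analytic on that disk and bounded there by $\|h\|^{2j}$.

We claim that $F$ vanishes to order at least $4j$ at zero. Expand $h$ into Hermite components, and consider a term of degree $k_i\ge3$ in the $i$th row of $B(z)$, for $i=1,\dots,j$. The entries of $B(z)$ have the form

$$B(z)_{il}=zD_ib_{il}+z^2b'+z^3\sum_tD_tb''_{tl},$$

with coefficients that do not depend on $z$ or $D$. Multiply out, and consider a monomial with $n_2$ factors of the second type and $n_3$ of the third. Its degree in $z$ is $\sum_ik_i+n_2+2n_3$.

At most $n_2+n_3$ rows contain a factor of the second or third type. Any other row with $k_i=3$ contributes $D_i^3$, so the monomial has mean zero unless a factor of the third type supplies another $D_i$. This can happen for at most $n_3$ rows. Thus, in a monomial with nonzero mean, at most $n_2+2n_3$ rows have $k_i=3$. Its degree is then at least $4j$, which proves the claim.

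The Schwarz lemma now gives

$$|F(\lambda)|\le(2\lambda)^{4j}\|h\|^{2j}$$

when $\lambda\le1/2$. For $\lambda>1/2$ the same bound holds because $\Lambda(B)$ is a contraction.

For fixed unit vectors $u$ and $v$, the variable $u^T\Omega v$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Using $1/4$-nets, we obtain

$$\Pr(\|\Omega\|_{\rm op}>t)\le2\cdot81^j\exp\{-(n-1)t^2/8\}.$$

Integration gives $E\lambda^{4j}\le(Cj/n)^{2j}$, and (A.2) follows from (A.1). □

**Lemma A.2.** Let $\tau$ be a positive measure with $x$-marginal at most $\gamma$ and mass at most $b\le1$, supported on $\{|e|\le t\}$ with $t\ge1$. Put $s=1+t^2+2\log(1/b)$. For every integer $k_0\ge0$ and $0<r<1$,

$$\sum_{k\ge k_0}r^k\|\tau^{(k)}\|^2\le4b^2(rs)^{k_0}\exp(rs)(1-r^2)^{-1/2}.$$

In particular, $\|\tau^{(k)}\|\le2bs^{k/2}$.

*Proof.* The sum over all $k\ge0$ is the integral of the kernel of $U_r$ against $\tau\otimes\tau$. On the support of this measure, $k_r(e,e')\le(1-r^2)^{-1/2}\exp(rt^2)$. If $g\le1$ is the density of the $x$-marginal, then

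$$\langle g,U_rg\rangle\le\|g\|_{1+r}^2\le b^{2/(1+r)}\le b^{2-2r}.$$

So the full sum is at most $b^2\exp(rs)(1-r^2)^{-1/2}$. This proves the bound when $rs\ge1$. When $rs<1$, use $r^k\le(rs)^{k_0}s^{-k}$ for $k\ge k_0$, and bound the full sum at $1/s\le1/2$. The last assertion follows by letting $r\downarrow0$. □

Call a signed measure $\nu$ *$K'$-tame* if the $x$-marginal of $|\nu|$ is at most $K'\gamma$ and $\int|e|^{4+\delta}d|\nu|\le K'$. Split the positive and negative parts of $\nu/K'$ into the shells $\{|e|\le1\}$ and $\{2^{l-1}<|e|\le2^l\}$, $l\ge1$. On shell $l$, Lemma A.2 applies with $b_l=\min\{1,2^{-(4+\delta)(l-1)}\}$ and $s_l\le C4^l$. Summing over shells gives, for $k\le4$ and $M\ge1$,

$$\|\nu^{(k)}\|\le C_\delta K',\qquad \|(\nu1_{|e|>M})^{(k)}\|\le C_\delta K'M^{k-4-\delta}. \tag{A.4}$$

**Lemma A.3.** Let $P_1,P_2\ge wQ$ be standardized laws, with $w>0$, and suppose that $\nu=P_1-P_2$ is $K'$-tame. Then

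$$d_n(P_1,P_2)\le Cw^{-1}\big(\|\nu^{(3)}\|+\|\nu^{(4)}\|\big)+o(1),$$

where $C$ is absolute and the $o(1)$ term depends only on $n$, $w$, $K'$, and $\delta$.

*Proof.* Replace one row at a time, and let $N=\lfloor wn/2\rfloor$. Each of the other $n-1$ rows can be regarded as a draw from $Q$ with probability $w$. Except with exponentially small probability, at least $N-1$ of them are such draws. Hence

$$d_n(P_1,P_2)\le n\Delta(\nu)+o(1),$$

where $\Delta(\nu)$ is the total variation norm of the image of $\nu\otimes Q^{N-1}$ under $T_N$.

Let $\bar\nu=\nu1_{|e|\le n^{1/4}}$. The discarded part has total variation $O(n^{-1-\delta/4})$. Apply (A.1) with $j=1$ to the density of $U_r\bar\nu$, which is square integrable by Lemma A.2. Letting $r\uparrow1$ and using weak lower semicontinuity of total variation, we obtain

$$\Delta(\bar\nu)^2\le\sum_{k\ge0}|EB^k|\,\|\bar\nu^{(k)}\|^2.$$

By (A.3), $B=1/N+(1-1/N)\omega$, where $\omega$ has density proportional to $(1-\omega^2)^{(N-4)/2}$ on $(-1,1)$. Thus $EB=EB^2=1/N$, while $|EB^3|$ and $EB^4$ are at most $C/N^2$.

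Since $\nu^{(k)}=0$ for $k\le2$, (A.4) shows that the terms with $k\le2$ sum to $o(n^{-2})$. It also shows that the terms with $k=3,4$ sum to at most

$$CN^{-2}\big(\|\nu^{(3)}\|^2+\|\nu^{(4)}\|^2\big)+o(n^{-2}).$$

For the remaining terms, note that $1-B^2\ge(1-\omega^2)/4$. The form of the density of $\omega$ therefore gives

$$E\{|B|^5\exp(|B|s)(1-B^2)^{-1/2}\}=O(n^{-5/2})$$

uniformly over $s=O(\sqrt n)$. Apply Lemma A.2 with $k_0=5$ and $r=|B|$ on each shell, and then use Minkowski's inequality. This gives

$$\Big(\sum_{k\ge5}E|B|^k\|\bar\nu^{(k)}\|^2\Big)^{1/2}=O\Big(n^{-5/4}\sum_{2^l\le2n^{1/4}}2^{(1-\delta)l}\Big)=O(n^{-1-\delta/4}).$$

Adding the three contributions proves the lemma. □

Lemma A.3 needs an exactly normal component, which $P$ need not have. The next lemma supplies one.

We first record a duality argument. Let $\mathcal E$ be a set with $Q(\mathcal E^c)\le18^{-2}$. For $f\in\mathcal U$, hypercontractivity and Hölder's inequality give $\|f\|_1\ge\|f\|/9$, and so $\int_{\mathcal E}|f|\,dQ\ge\|f\|/18$. By the Hahn–Banach theorem, for each $g\in\mathcal U$ there is a function $\psi$ supported on $\mathcal E$ such that

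$$|\psi|\le18\|g\|,\qquad \psi-g\perp\mathcal U. \tag{A.5}$$

**Lemma A.4.** For all sufficiently small $\eta>0$ there is $w\in(0,1/2]$, depending only on $\eta$ and $c(\cdot)$, with the following property. For every $P\in\mathcal P$ there is $h\perp\mathcal U$ such that $|h|\le1$, $\|h\|\le19\sqrt\eta$, and $P\ge w(1+h)Q$. The standardized law $P^\circ=P-whQ$ satisfies

$$P^\circ\ge wQ,\qquad d_n(P,P^\circ)\le19C_1\sqrt\eta\quad\text{for all }n.$$

The same $h$ can be used for any two given members of $\mathcal P$ of equal dimension.

*Proof.* Let $w=\min\{c(\eta/2),1/2\}$, and let $\mathcal E$ be the set on which the conditional densities of both laws are at least $w$. By (C3), $Q(\mathcal E^c)\le\eta$. Since the standard normal density is less than $1/2$, both laws dominate $2w1_{\mathcal E}Q$.

Apply (A.5) to the projection of $1_{\mathcal E^c}$ on $\mathcal U$, and put $h=\psi-1_{\mathcal E^c}$. The stated properties of $h$ follow, and so does $P^\circ\ge wQ$.

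The laws $P$ and $P^\circ$ are mixtures that differ only in one component, which is $(1+h)Q$ for the first and $Q$ for the second. Condition on which rows come from that component, and apply Lemma A.1 to those rows alone. □

**Lemma A.5.** For every $\kappa>0$ there are $w_0>0$, $L_0$, and $n_0$, depending only on $\kappa$ and $\mathcal P$, with the following property. For every $P\in\mathcal P$ there is a standardized law $\tilde P$ such that

$$w_0Q\le\tilde P\le L_0Q,\qquad \|(P-\tilde P)^{(4)}\|\le\kappa,\qquad d_n(P,\tilde P)\le\kappa\quad\text{for } n\ge n_0.$$

*Proof.* Apply Lemma A.4 with $\eta$ so small that $19(1+C_1)\sqrt\eta\le\kappa/2$. Write $P^\circ=R+wQ$, where $0\le R\le P$. Let $R_M=R1_{|e|\le M}$. By (A.4), the components of $R-U_rR_M$ of degree at most four have norm at most $C\theta$, where $\theta=M^{-\delta}+1-r$.

By (A.5), there is $\psi$ with $|\psi|\le C\theta$ such that $\psi Q$ and $R-U_rR_M$ have the same moments of degree at most two. Define

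$$\tilde P=U_rR_M+(w+\psi)Q.$$

For small $\theta$, this is a standardized law that dominates $wQ/2$. Since $k_r(e,e')\le(1-r^2)^{-1/2}\exp(e'^2/2)$ and the $x$-marginal of $R_M$ is at most $\gamma$, its density is at most $(1-r^2)^{-1/2}\exp(M^2/2)+1$.

The difference $P^\circ-\tilde P$ is tame, and its components of degrees three and four have norm at most $C\theta$. Choose $M$ and $r$ so that $\theta/w$ is sufficiently small, and apply Lemma A.3. □

We now complete the proof of Theorem 1. Take $\tilde P$ from Lemma A.5 and write

$$\tilde P=wQ+(1-w)(1+h)Q,\qquad w=w_0/2. \tag{A.6}$$

Here $h\perp\mathcal U$ and $w\le1+h\le2L_0$. Condition on the component from which each row is drawn. With probability tending to one, at least $wn/2$ rows come from $Q$.

Divide the other rows into groups of size at most $wn/(8C_1L_0)$. For large $n$, at most $J$ groups are needed, where $J$ depends only on $w$ and $L_0$. Replace the groups by normal rows, one group at a time. At each step, apply Lemma A.1 to the current group together with the normal rows. The $\chi^2$ divergence of the law of $T_n$ before the step from its law after the step is at most one.

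By the Cauchy–Schwarz inequality, an event with probability $t$ after a step has probability at most $\sqrt{2t}$ before it. Iterating gives

$$P(T_n\in\mathcal A)\le2\,Q(T_n\in\mathcal A)^{2^{-J}}+\kappa+o(1),$$

uniformly in $P$ and $\mathcal A$. Since $\kappa$ is arbitrary, the theorem follows. □

*Proof of Theorem 2.* We use the standard fact that the total variation distance between $N(b,\Gamma)$ and $N(b',\Gamma')$ is at most $C_\lambda(|b-b'|+\|\Gamma-\Gamma'\|_F)$ when $\Gamma\succeq\lambda I$ (Devroye, Mehrabian, and Reddad 2018).

For a fixed small $\eta$, the proof of Lemma A.4 gives $P\ge2w1_{\mathcal E}Q$. For a unit vector $b$, the Cauchy–Schwarz inequality gives $\int_{\mathcal E}e^2(b^Tx)^2dQ\ge1-3\sqrt\eta$. So the smallest eigenvalue of $\Gamma$ is bounded below on $\mathcal P$. Replacing $P$ by $\tilde P$ changes $\Gamma$ by at most $2\|(P-\tilde P)^{(4)}\|$ in Frobenius norm. By Lemma A.5, it therefore suffices to treat laws of the form (A.6). Constants may now depend on $w$ and $L_0$.

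Condition on the $e_i$ and on the component from which each row is drawn. The $x_i$ are then independent, with densities at most $2L_0/w$ relative to $\gamma$. By Bessel's inequality, their means $m_i$ and covariance matrices $H_i$ satisfy $|m_i|+\|H_i-I\|_F\le C$.

Write $\mathbf S_n=\sum_iu_ix_i$, where $u$ is the centered and normalized vector of the $e_i$. With probability tending to one, $\sum_i|u_i|^3\le n^{-1/4}$, and the rows from $Q$ contribute a term $\sqrt v\,Z$ with $v\ge w/2$ and $Z$ standard normal.

Replace each remaining $x_i$ in turn by a draw from $N(m_i,H_i)$, and let $\nu_i$ be the difference of the two laws. Because of the term $\sqrt v\,Z$, the cost in total variation is at most $\|U_r\nu_i\|$, where $r=|u_i|/(v+u_i^2)^{1/2}$.

For a sufficiently small constant $r_0$, we have $\|U_{r_0}\nu_i\|\le C$. This follows from the bound on the density of $x_i$, and from the formula $\det(I-H^2)^{-1/2}\exp\{b^T(I-H)^{-1}b\}$ for the squared norm of the density of $N(b,I+H)$ when $\|H\|_{\rm op}<1$. Since $\nu_i$ has no components of degree below three, $\|U_r\nu_i\|\le C(r/r_0)^3$ for $r\le r_0$. The total cost is at most $C\sum_i|u_i|^3$, which tends to zero.

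The conditional law is now $N(\sum_iu_im_i,\sum_iu_i^2H_i)$. The triples $(e_i,m_i,H_i)$ are iid, with $Em_i=E(e_im_i)=0$. Chebyshev's inequality in the Euclidean and Frobenius norms gives

$$\sum_iu_im_i-n^{-1/2}\sum_ie_im_i\to0,\qquad \sum_iu_i^2H_i-\Gamma_1\to0$$

in probability, where $\Gamma_1=E(e_i^2H_i)\succeq wI$. So the law of $\mathbf S_n$ is within $o(1)$ of the law of $n^{-1/2}\sum_ie_im_i+\Gamma_1^{1/2}Z$.

For every Borel set $\mathcal A$, the function $b\mapsto\Pr\{N(b,\Gamma_1)\in\mathcal A\}$ has third directional derivatives bounded by $Cw^{-3/2}$. Also $E|e_im_i|^3\le C$. Lindeberg replacement of the $e_im_i$ by normal vectors therefore costs $O(n^{-1/2})$. The resulting covariance matrix is $E\{e_i^2(H_i+m_im_i^T)\}=\Gamma$. □

*Proof of Theorem 3.* Apply Lemma A.4 to $P_n$ and $P_n'$ with a common $h$. The two modified laws dominate $wQ$, and their difference is still $\nu=P_n-P_n'$. Since the moments of degree at most two agree, the hypothesis says that $\|\nu^{(3)}\|+\|\nu^{(4)}\|\to0$. Lemma A.3 gives $\limsup d_n(P_n,P_n')\le38C_1\sqrt\eta$. Let $\eta\downarrow0$. □

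*Proof of Theorem 4.* Let $\phi_{n,r}$ be the conditional expectation of $\phi_n(T_n^{(r)})$ given the original sample. By rotation invariance of the added noise, it is a function of $T_n$.

Take $P^\circ$ from Lemma A.4. Both $P^\circ$ and $U_rP^\circ$ are standardized and dominate $wQ$. Their difference is tame, and by (A.4) its components of degrees three and four have norm at most $C(1-r)$. Lemmas A.3 and A.4 give

$$|E_{P_n}\phi_n-E_{P_n}\phi_{n,r}|\le2d_n(P_n,P^\circ)+d_n(P^\circ,U_rP^\circ)\le38C_1\sqrt\eta+C(1-r)/w+o(1).$$

The variance of $\phi_{n,r}$ under $Q_n$ is the covariance in the definition of noise sensitivity at $r^2$, so it tends to zero. By Corollary 1 and boundedness, $E_{P_n}\phi_{n,r}-E_{Q_n}\phi_n\to0$. Now let $r\uparrow1$, and then $\eta\downarrow0$. □

*Proof of Corollary 2.* Under $Q$ we have $\mathbf S_n\sim N(0,\Sigma)$, and the sample variances of the predictors are uniformly $1+O_Q\{(\log(2p)/n)^{1/2}\}$. Hence

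$$\sqrt nM_n=\|\mathbf S_n\|_\infty+O_Q\{\log(2p)/\sqrt n\}.$$

The probability that $\|\mathbf S_n\|_\infty$ lies in a given interval of length $t$ is at most $Ct\{\log(2p)\}^{1/2}$ (Chernozhukov, Chetverikov, and Kato 2014). So, for any sequence $t_n$, the events $\{\sqrt nM_n\le t_n\}$ and $\{\|\mathbf S_n\|_\infty\le t_n\}$ differ with probability tending to zero.

Let $u$ and $u'$ be two independent normal outcome vectors, centered and normalized. Given $(u,u')$, the two corresponding versions of $\mathbf S_n$ are jointly normal with cross-covariance $(u^Tu')\Sigma$. By the Hermite expansion, the conditional probability of $\{\|\mathbf S_n\|_\infty\le t_n\}$ given the predictors has variance at most $E|u^Tu'|\to0$.

For each small $\kappa>0$, it follows that the simulated critical value for $\sqrt nM_n$ lies between the $1-\alpha\pm\kappa$ quantiles of $\|N(0,\Sigma)\|_\infty$ with probability tending to one. The test therefore agrees with the rule $\|\mathbf S_n\|_\infty>c_n$ with $Q$-probability tending to one. Theorem 1 transfers this agreement to $P_n$, and Theorem 2 gives the result. □

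*Proof of Corollary 3.* Fix $t\in(0,1)$ and choose $c_n(t)$ with $Q\{M_n\le c_n(t)\}=t$. Let $\pi$ be the $Q$-probability that a given absolute sample correlation exceeds $c_n(t)$. Let $\pi_g$ be the probability that this happens somewhere in group $g$. By rotation invariance, these probabilities are unchanged by conditioning on the outcomes.

The groups are conditionally independent, so $\prod_g(1-\pi_g)=t$. Hence $G_n\pi\le\sum_g\pi_g\le\log(1/t)$. If $b_n$ is the largest group size, then $\max_g\pi_g\le b_n\pi\to0$.

Consider a second sample with the same law, such that the groups remain independent given both outcome vectors. Let $\pi_g'$ be the conditional probability of an exceedance in group $g$ in both samples. The probability of no exceedance in either sample is $E\prod_g(1-2\pi_g+\pi_g')$. This differs from $t^2$ by at most $\sum_g(E\pi_g'+\pi_g^2)$. We use this bound twice.

First, let the second sample be the noisy copy that defines $T_n^{(r)}$. Hypercontractivity in the predictors gives $\pi_g'\le\pi_g^{2/(1+r)}$, so the bound tends to zero. The indicator of $\{M_n\le c_n(t)\}$ is thus noise sensitive, and Theorem 4 gives $P_n\{M_n\le c_n(t)\}\to t$.

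Second, keep the predictors and draw new independent outcomes. Given the predictors, an exceedance in group $g$ has probability at most $b_n\pi$. So $E\pi_g'\le b_n\pi\pi_g$, and the bound again tends to zero. Thus the simulated distribution function at $c_n(t)$ converges to $t$ in probability under $Q$, and by Corollary 1 also under $P_n$.

For every small $\kappa>0$, the critical value therefore lies between $c_n(1-\alpha-\kappa)$ and $c_n(1-\alpha+\kappa)$ with $P_n$-probability tending to one. The rejection probability is then within $\kappa+o(1)$ of $\alpha$. □
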